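# Solving Stochastic Shortest Path Problems with Õ(n) Stored Actions and Õ(√n) Sweeps

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint generation solves a Stochastic Shortest Path problem (SSP) by storing some of its actions and repeatedly re-examining the others. Existing methods may end up storing almost every action. We show that few actions and few re-examinations suffice together. Consider an SSP with $n$ non-goal states, action costs at least $c_{\min}>0$, and a known bound $D$ on the optimal costs-to-go. We give a randomised polynomial-time algorithm that finds a $(1+\epsilon)$-optimal policy in $\tilde O(\sqrt n\log\frac{2D}{c_{\min}\epsilon})$ sweeps over the actions, while holding only $\tilde O(n)$ actions and $\tilde O(n)$ further numbers.

The result extends to every bounded linear program with a known interior ball. For programs with sparse constraints, it reduces the memory of the streaming interior point method from $\tilde O(n^2)$ to $\tilde O(n)$, with the same number of passes up to logarithmic factors. As a consequence, an exact maximum-weight bipartite matching with polynomially bounded integer weights can be found in $\tilde O(\sqrt n)$ passes and $\tilde O(n)$ bits. The best previous pass bounds we know of for that memory were $\tilde O(\sqrt m)$ for $m$ edges, and $n^{3/4+o(1)}$ for unweighted graphs.

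## 1 Introduction

In probabilistic planning, an agent must reach a goal cheaply using actions with random outcomes. The standard model is the Stochastic Shortest Path problem (SSP) [Bertsekas and Tsitsiklis, 1991]. An SSP can have far more actions than states, but an optimal policy needs only one action per state. A planner would like to spend little memory and little computation on the rest.

Schmalz and Trevizan [2026] address this with constraint generation. Each action is a constraint of a Linear Program (LP). Their algorithm CG-iLAO\* keeps a partial SSP and inserts an action when it is greedy or its constraint is violated. This often saves many actions, but there is no general guarantee. On their Sysadmin benchmark, CG-iLAO\* keeps more than 97% of the actions that full expansion keeps.

Two resources are at stake: how many actions are stored, and how often the other actions are re-examined. We measure the second in *sweeps*, each of which looks at every action once.

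- Value Iteration [Bellman, 1957] stores one number per state, but its number of sweeps grows linearly with the effective horizon.
- The sampling method of Clarkson [1995] does not depend on the horizon. It takes $\tilde O(n)$ sweeps and stores $\tilde O(n^2)$ constraints [Assadi et al., 2019].
- The interior point method of Lee and Sidford [2019] can be run in $\tilde O(\sqrt n)$ sweeps, but the known implementation stores dense $n\times n$ matrices [Liu et al., 2023].

We show that the sweep count of the last method can be reached with a polylogarithmic number of stored actions per state, on average.

**Theorem 1 (SSPs).** *Consider an SSP with $n$ non-goal states and $m$ state-action pairs. Suppose we know $c_{\min}>0$ and $D$ such that all action costs are at least $c_{\min}$ and $V^*(s)\le D$ for every state $s$. Let $\epsilon\in(0,1)$. There is a randomised algorithm that, with probability at least $1-1/m$, returns a proper policy whose cost from every state $s$ is at most $(1+\epsilon)V^*(s)$. It makes*
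$$\tilde O\Big(\sqrt n\,\log\frac{2D}{c_{\min}\epsilon}\Big)$$
*sweeps, holds $\tilde O(n)$ actions and $\tilde O(n)$ further words at any time, and uses polynomially many arithmetic operations.*

If actions have polylogarithmically many outcomes, the total memory is $\tilde O(n)$ words, as for Value Iteration. Theorem 1 follows from a result for general LPs (Theorem 7). The table compares it with the best bounds we know of. Here $n$ counts variables or vertices, $m$ counts constraints or edges, and the condition and inverse accuracy parameters are polynomially bounded.

| Problem | Source | Sweeps | Words of memory |
|---|---|---|---|
| LP | Liu et al. [2023] | $\tilde O(\sqrt n)$ | $\tilde O(n^2)$ |
| Min-cost flow | van den Brand et al. [2026] | $\tilde O(\sqrt n)$ | $\tilde O(n^{1.5})$ |
| Weighted bipartite matching | Liu et al. [2023] | $\tilde O(\sqrt m)$ | $\tilde O(n)$ |
| Unweighted bipartite matching | Assadi et al. [2022] | $n^{3/4+o(1)}$ | $\tilde O(n)$ |
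| LP with $\tilde O(1)$ non-zeros per constraint | Theorem 7 | $\tilde O(\sqrt n)$ | $\tilde O(n)$ |
| Weighted bipartite matching | Theorem 12 | $\tilde O(\sqrt n)$ | $\tilde O(n)$ |

The obstacle is as follows. The Lee–Sidford method gives every constraint a weight, derived from leverage scores. A random sketch with $\tilde O(n)$ entries describes all $m$ scores up to a small relative error. However, drawing a new sketch perturbs all the weights at once, and the standard analysis needs about $\sqrt n$ steps to recover from such a perturbation. Reusing one sketch does not help directly, because the iterates then depend on its randomness. Recording each step's change separately takes about $n^{1.5}$ words.

Our main tool is an estimator of leverage scores that fits in $\tilde O(n)$ words and whose error is small and *changes slowly*. It estimates differences over dyadic time intervals. When intervals are merged, it fades out the resulting discrepancy gradually. We then show that an interior point method tolerates errors of this kind.

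The result is theoretical, and the hidden powers of the logarithm are large. The algorithm is not a heuristic search: $n$ counts all the states it is given. The stored actions change over time. For dense constraints there is no saving over $\tilde O(n^2)$ words, and we do not cover flows with edge capacities.

The paper is organised as follows:

- Section 2 defines SSPs, the sweep model and leverage scores.
- Section 3 presents the estimator.
- Section 4 presents the algorithm and proves its correctness.
- Section 5 applies it to SSPs and to matching.
- Section 6 discusses related work.
- Sections 7 and 8 conclude and list open questions.

## 2 Background

**SSPs.** An SSP has finitely many states, some of which are goals. Applying action $a$ in a non-goal state $s$ costs $C(s,a)$ and leads to $s'$ with probability $P(s'|s,a)$. A policy is *proper* if it reaches a goal with probability 1 from every state. $V^*(s)$ is the least expected cost of reaching a goal from $s$. Value functions are zero on goals, and
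$$Q(s,a)=C(s,a)+\sum_{s'}P(s'|s,a)V(s').$$
Each action gives a linear constraint $V(s)\le Q(s,a)$.

**LPs.** We maximise $c^\top x$, with $c\ne0$, over
$$\mathcal K=\{x\in\mathbb R^n:\ d_i(x):=b_i-a_i^\top x\ge0\ \text{ for } i=1,\dots,m\}.$$
The matrix with rows $a_i^\top$ is $A$.

**Assumption 1.** We know $x_0$, $r$ and $R$ such that $\mathcal K$ contains the Euclidean ball of radius $r$ about $x_0$ and lies in the ball of radius $R$ about $x_0$.

We skip any constraint with $a_i=0$ or $d_i(x_0)>R\|a_i\|_2$. The latter are strictly slack on all of $\mathcal K$, so by convexity this leaves $\mathcal K$ unchanged. Thus
$$r\le d_i(x_0)/\|a_i\|_2\le R\qquad\text{for all } i.\tag{1}$$
Since $\mathcal K$ is bounded, $A$ has rank $n$. For an accuracy $\epsilon>0$, put
$$L=\ln(mR/r)+\ln(2+R\|c\|_2/\epsilon).$$
The notation $\tilde O$ hides a fixed power of $\log(mL)$. Scalar functions and products act on vectors entrywise.

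**Definition 1 (Sweep).** A sweep presents every constraint once, in any order, together with a distinct $O(\log m)$-bit identifier. The algorithm has no other access to constraints that it has not stored.

Until Section 4.2, a word holds a real number, and arithmetic includes $\exp$ and $\ln$.

**Definition 2 (Described Vector).** A vector $v\in\mathbb R^m$ is *described* if the algorithm holds $\tilde O(n)$ words from which it can compute $v_i$, in polynomial time and $\tilde O(n)$ space, whenever it sees constraint $i$.

**Leverage scores.** For $z\in\mathbb R^m$, let $A_z=\mathrm{diag}(e^{z/2})A$ and $M(z)=A_z^\top A_z$. Define
$$F_i(z)=\ln\big(a_i^\top M(z)^{-1}a_i\big),\qquad \sigma_i(z)=e^{z_i+F_i(z)}.$$
The leverage scores $\sigma_i$ are the diagonal entries of the orthogonal projection $\Pi=A_zM^{-1}A_z^\top$. They lie in $(0,1]$ and sum to $n$.

Let $p_i(z)\in\mathbb R^m$ be column $i$ of $\Pi$, scaled to unit length. Let $N_{ij}=\Pi_{ij}^2/\sigma_i$ and $G=I-N$. We use the norms
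$$\|v\|_\sigma=\Big(\sum_i\sigma_iv_i^2\Big)^{1/2},\qquad [v]_\sigma=\max\{\|v\|_\sigma,\|v\|_\infty\}.$$
For a positive definite matrix $M$, we write $\|x\|_M=(x^\top Mx)^{1/2}$.

The next lemma collects standard facts (see Lee and Sidford [2019]) in the form we need.

**Lemma 2.** *Let a dot denote the derivative at $z$ in direction $v$.*

1. *$\dot F=-Nv$, and the derivative of $\ln\sigma$ is $Gv$. The matrix $N$ is row-stochastic. The matrix $G$ is self-adjoint for the $\sigma$-weighted inner product, with eigenvalues in $[0,1]$.*
2. *$[G^jv]_\sigma\le(j+1)[v]_\sigma$ for all $j\ge0$.*
3. *$\|\dot p_i\|_2\le\frac12\|v\|_\infty$ and $\sum_i\sigma_i\|\dot p_i\|_2^2\le\frac14\|v\|_\sigma^2$.*
4. *If $z'$ and $z''$ are within $\zeta\le1/10$ of $z$ in $\ell_\infty$, then, with $G$ and $\sigma$ taken at $z$,*
$$\big[\ln\sigma(z'')-\ln\sigma(z')-G(z''-z')\big]_\sigma\le2\zeta\,[z''-z']_\sigma .$$

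*Proof.* Entry $j$ of $p_i$ is $\Pi_{ij}/\sqrt{\sigma_i}$. Using $\sum_j\Pi_{ij}^2=\sigma_i$ and $\Pi_{ij}^2\le\sigma_i\sigma_j$, we get
$$(Nv)_i=p_i^\top(vp_i),\qquad \|vp_i\|_2\le\min\{\|v\|_\infty,\|v\|_\sigma\},\qquad \sum_i\sigma_i\|vp_i\|_2^2=\|v\|_\sigma^2.\tag{2}$$

The vector $q=A_zM^{-1}a_i$ equals $e^{F_i/2}p_i$ and satisfies $\Pi q=q$. Differentiating gives $\dot q=\frac12(I-2\Pi)(vq)$. Hence $\dot F_i=2q^\top\dot q/\|q\|_2^2=-(Nv)_i$. The rows of $N$ sum to 1, and the matrix $(\Pi_{ij}^2)$ is positive semidefinite by the Schur product theorem. This proves part 1.

By (2), $\|Gv\|_\infty\le\|v\|_\infty+\|v\|_\sigma$. Also $\|Gv\|_\sigma\le\|v\|_\sigma$. Part 2 follows by induction.

The matrix $I-2\Pi$ is orthogonal, so $\|\dot p_i\|_2\le\|\dot q\|_2/\|q\|_2=\frac12\|vp_i\|_2$. Part 3 now follows from (2).

For a fixed vector $w$, we have $|(\dot Nw)_i|=2|\dot p_i^\top(wp_i)|\le\|v\|_\infty\|wp_i\|_2$. Hence $[\dot Nw]_\sigma\le\|v\|_\infty[w]_\sigma$. Within distance $\zeta$ of $z$, each $\sigma_i$ changes by a factor of at most $e^{2\zeta}$. So $[(G(\hat z)-G(z))w]_\sigma\le e^{2\zeta}\zeta[w]_\sigma$ for every $\hat z$ in that range. Integrating along the segment from $z'$ to $z''$ proves part 4. ∎

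We use two standard algorithmic tools. The first is the only place where constraints are stored.

**Lemma 3 (Linear Systems).** *Let $z$ be described and let $\delta\in(0,1/2)$. Given $\tilde O(1)$ right-hand sides, we can solve the systems in $M(z)$ to relative error $\delta$ in $\|\cdot\|_{M(z)}$ with $O(\log(1/\delta))$ sweeps, holding $\tilde O(n)$ constraints and $\tilde O(n)$ further words. The failure probability can be made any inverse polynomial in $mL$.*

*Proof.* Sampling by leverage scores reduces any weighted set of rows to $\tilde O(n)$ reweighted rows, and preserves their Gram matrix within a factor $1\pm1/(10\log_2m)$ with the required probability [Spielman and Srivastava, 2011; Tropp, 2012]. During one sweep, merge buffers of rows along a binary tree and sample after each merge. Only $O(\log m)$ buffers are alive at once. The result $\tilde M$ satisfies $\frac34M\preceq\tilde M\preceq\frac54M$.

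The iteration $x\gets x+\tilde M^{-1}(v-Mx)$ then divides the error in $Mx=v$ by at least 3 per sweep. Systems on stored rows, including those that give a buffer's leverage scores, are solved by conjugate gradients in $O(n)$ extra words. ∎

**Lemma 4 (Random Projection [Clarkson and Woodruff, 2009]).** *For $\gamma,\delta\in(0,1/2)$ there is $k=O(\gamma^{-2}\log(1/\delta))$ with the following property. Let $S$ have $k$ rows and $\Theta(\log(1/\delta))$-wise independent entries, uniform in $\{\pm1/\sqrt k\}$. Then any fixed vector $v$ satisfies $\big|\|Sv\|_2^2-\|v\|_2^2\big|\le\gamma\|v\|_2^2$ with probability at least $1-\delta$.*

We index the columns of $S$ by constraint identifiers and generate them from a seed of $O(\log(1/\delta))$ words.

## 3 Tracking Leverage Scores with Slowly Changing Error

A sequence $z_0,z_1,\dots$ is *slow* if $[z_t-z_{t-1}]_{\sigma(z_{t-1})}\le1/10$ for all $t\ge1$. Write $F_t=F(z_t)$ and $\sigma_t=\sigma(z_t)$.

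**Theorem 5 (Tracking).** *Let $T\le\mathrm{poly}(mL)$ and $1\le1/\xi\le\tilde O(1)$. There is a procedure Track that receives described vectors $z_0,\dots,z_T$ one at a time, and answers $z_t$ with a vector $\tilde F_t$. Each $z_t$ may depend on all earlier answers and random choices. With probability at least $1-1/(2m)$, for as long as the sequence is slow, the errors $\eta_t=\tilde F_t-F_t$ satisfy*
$$\|\eta_t\|_\infty\le\xi,\qquad\|\eta_t-\eta_{t-1}\|_{\sigma_t}\le\xi .$$
*Each call takes $\tilde O(1)$ sweeps. Track holds $\tilde O(n)$ constraints and $\tilde O(n)$ further words. Each $\tilde F_t$ has a description that does not refer to the description of any $z_\tau$.*

The second inequality is the important one. Independent estimates would only bound that norm by about $\xi\sqrt n$.

### 3.1 The Procedure

Let $\gamma=\xi/(C_0\log^2(2T))$ for a large constant $C_0$. After receiving $z_t$, draw a fresh matrix $S_t$ as in Lemma 4. For $a\le t$, the *sketch* of $z_a$ under $S_t$ is the $n\times k$ matrix
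$$Z=M(z_a)^{-1}A_{z_a}^\top S_t^\top .$$
We compute it by Lemma 3, to relative error $\gamma/(10m)$. It describes the vector $\hat F^t_a$ whose entry $i$ is $\ln\|Z^\top a_i\|_2^2$. Evaluating this entry needs only $Z$ and the row $a_i$.

For $t\ge1$, let $\ell(t)$ be the largest power of two dividing $t$, and let $t^-=t-\ell(t)$. Let $\mathrm{anc}(t)$ consist of the positive numbers among $t,t^-,(t^-)^-,\dots$. Equivalently,
$$\mathrm{anc}(t)=\{\tau\ge1:\ 0\le t-\tau<\ell(\tau)\}.$$
This set has $O(\log 2T)$ elements.

> **Algorithm 1: Track**
>
> At time 0, set $Y_0=\hat F_0^0$ and return $\tilde F_0=Y_0$. At time $t\ge1$:
>
> 1. Draw $S_t$, and compute the sketches of $z_t$, $z_{t-1}$ and $z_{t^-}$ under $S_t$.
> 2. Set $Y_t=Y_{t^-}+\hat F^t_t-\hat F^t_{t^-}$.
> 3. Set $J_t=\big(Y_{t-1}+\hat F^t_t-\hat F^t_{t-1}\big)-Y_t$.
> 4. Return $\displaystyle\tilde F_t=Y_t+\sum_{\tau\in\mathrm{anc}(t)}\Big(1-\frac{t-\tau}{\ell(\tau)}\Big)J_\tau$.

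The vector $Y_t$ estimates $F_t$ by adding differences over dyadic intervals. Its error jumps when short intervals are replaced by a long one. The vector $J_t$ cancels this jump, and line 4 withdraws the cancellation over the next $\ell(t)$ steps.

Each $Y_t$ and $J_t$ is a signed sum of $O(\log2T)$ sketched vectors. So $\tilde F_t$ is described by $O(\log^22T)$ sketches. After time $t$, Track keeps the descriptions of $z_\tau$, $Y_\tau$ and $J_\tau$ only for $\tau\in\mathrm{anc}(t)\cup\{0\}$. This suffices, because $(t+1)^-$ lies in that set. The resource bounds of Theorem 5 follow.

### 3.2 Proof of the Error Bounds

For $a\le\tau$, let $E^\tau_a$ be the vector with entries $\ln\|S_\tau p_i(z_a)\|_2^2$. If the sketch were computed exactly, we would have $\hat F^\tau_a=F_a+E^\tau_a$.

**Lemma 6.** *With probability at least $1-1/(4m)$, the following holds whenever $a\le b\le\tau\le t$ and the sequence is slow up to time $t$:*
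$$\|E^\tau_a\|_\infty\le2\gamma,\qquad\|E^\tau_b-E^\tau_a\|_{\sigma_t}\le10\gamma(t-a).$$

*Proof.* The vectors $z_0,\dots,z_\tau$ are fixed before $S_\tau$ is drawn. Fix a row $i$ and a time $j\le\tau$, and write $p=p_i(z_j)$ and $p'=p_i(z_{j-1})$. The vectors $p-p'$ and $p+p'$ are orthogonal. Apply Lemma 4 to $p$, to $p'$, and to the sum and difference of the normalisations of $p-p'$ and $p+p'$. Polarisation gives
$$\big|\|S_\tau p\|_2^2-\|S_\tau p'\|_2^2\big|=\big|\langle S_\tau(p-p'),S_\tau(p+p')\rangle\big|\le2\gamma\|p-p'\|_2 .$$
This is trivial if $p=\pm p'$. A union bound over $O(mT^2)$ vectors makes these estimates hold everywhere. Dropping the superscript $\tau$, we obtain
$$\|E_j\|_\infty\le2\gamma,\qquad|(E_j-E_{j-1})_i|\le4\gamma\|p_i(z_j)-p_i(z_{j-1})\|_2 .$$

Integrate parts 1 and 3 of Lemma 2 over one step of the slow sequence. This gives
$$\|\sqrt{\sigma_j}-\sqrt{\sigma_{j-1}}\|_2\le1,\qquad\sum_i\sigma_i(z_j)\|p_i(z_j)-p_i(z_{j-1})\|_2^2\le1 .$$
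Hence $\|\sqrt{\sigma_j}E_j-\sqrt{\sigma_{j-1}}E_{j-1}\|_2\le6\gamma$. Summing over $a<j\le b$ and then changing the weights to $\sigma_t$ gives
$$\|\sqrt{\sigma_t}(E_b-E_a)\|_2\le6\gamma(b-a)+2\gamma(t-b)+2\gamma(t-a)\le10\gamma(t-a).\qquad∎$$

*Proof of Theorem 5.* We first account for inexact solves. An exact sketch has $\|M^{1/2}Z\|_F=\|\Pi S^\top\|_F\le\sqrt m$. So the solver changes $e^{-F_i/2}\|Z^\top a_i\|_2$ by at most $\gamma/(10\sqrt m)$. Each computed $\hat F^\tau_a$ therefore differs from $F_a+E^\tau_a$ by at most $\gamma/\sqrt n$ per entry. This is at most $\gamma$ in every norm $\|\cdot\|_\sigma$.

The true values telescope in $Y_t$, so $\|Y_t-F_t\|_\infty=O(\gamma\log2T)$. Next, lines 2 and 3 give
$$J_\tau=(Y_{\tau-1}-Y_{\tau^-})-(\hat F^\tau_{\tau-1}-\hat F^\tau_{\tau^-}).$$
The first bracket is a sum of estimated differences over dyadic intervals that partition $[\tau^-,\tau-1]$. The true values cancel. Up to solver errors, $J_\tau$ is thus a signed sum of $O(\log2T)$ terms $E^{\tau'}_b-E^{\tau'}_a$ with $\tau^-\le a\le b\le\tau'\le\tau$. It follows that $\|J_\tau\|_\infty=O(\gamma\log2T)$, and so $\|\eta_t\|_\infty=O(\gamma\log^22T)$.

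From time $t-1$ to time $t$, the term $J_t$ enters line 4 with coefficient 1. For each $\tau\in\mathrm{anc}(t-1)$, the coefficient of $J_\tau$ falls by $1/\ell(\tau)$. Therefore
$$\tilde F_t-\tilde F_{t-1}=\hat F^t_t-\hat F^t_{t-1}-\sum_{\tau\in\mathrm{anc}(t-1)}\frac{J_\tau}{\ell(\tau)} .$$
By Lemma 6, $\hat F^t_t-\hat F^t_{t-1}$ is within $O(\gamma)$ of $F_t-F_{t-1}$ in $\|\cdot\|_{\sigma_t}$. For $\tau\in\mathrm{anc}(t-1)$ we have $t-\tau^-\le2\ell(\tau)$, so the same lemma gives $\|J_\tau\|_{\sigma_t}=O(\gamma\,\ell(\tau)\log2T)$. Hence $\|\eta_t-\eta_{t-1}\|_{\sigma_t}=O(\gamma\log^22T)$. Taking $C_0$ large completes the proof. ∎

## 4 Sweep-IPM

**Theorem 7 (LPs).** *Under Assumption 1, there is a randomised algorithm that makes $\tilde O(\sqrt nL)$ sweeps, holds $\tilde O(n)$ constraints and $\tilde O(n)$ further words, and uses $\mathrm{poly}(m,L)$ operations. With probability at least $1-1/m$, it returns:*

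1. *a point $x\in\mathcal K$ with $c^\top x\ge\max_{x'\in\mathcal K}c^\top x'-\epsilon$;*
2. *described multipliers $y\ge0$ with $\|A^\top y-c\|_2\le\epsilon/R$ and $\sum_iy_id_i(x)\le\epsilon$.*

**Parameters.** Let $\lambda=\lceil\ln(2mL)\rceil+\lambda_0$, where $\lambda_0$ is a sufficiently large integer constant. Constants in $O(\cdot)$ in the error estimates do not depend on $\lambda_0$. Put
$$\alpha=1/\lambda,\qquad\beta=\lambda^{-20},\qquad\xi=\beta^2,\qquad\mu=\lambda^7\beta^2,\qquad K=4\lambda^2 .$$
The algorithm will take $T\le\sqrt nL\lambda^{40}\le e^{2\lambda}$ steps.

**Weights.** At step $t$, the algorithm has a point $x_t$, a vector $z_t$, and the answer $\tilde F_t$ of Track with accuracy $\xi$. Its log-weights are
$$u_t=z_t+\tilde F_t=\ln\sigma(z_t)+\eta_t .\tag{3}$$
We want $z\approx(1-\alpha)u-2\ln d(x)$, which is the equation for the Lewis weights used by Lee and Sidford. To start, we take
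$$z_0=-2\ln d(x_0),\qquad h_0=-(1-\alpha)u_0 .$$
The offset $h_0$ makes the equation hold initially, and we remove it gradually. By (1), $\sigma_i(z_0)\ge r^2/(mR^2)$, so $\|h_0\|_\infty\le3L$.

Every later offset $h_t$ is a scalar multiple of $h_0$. For $t\ge1$, define
$$f_t=(1-\alpha)\tilde F_{t-1}-2\ln d(x_t)+h_t,\qquad z_t=z_0+\sum_{j=0}^{K-1}(1-\alpha)^j(f_{t-j}-f_0),\tag{4}$$
where $f_t=\alpha z_0$ for $t\le0$.

Thus $z_t$ depends only on the initial data and the last $K$ points, offsets and answers. The answers do not refer to earlier vectors $z_\tau$. So $z_t$ and $u_t$ are described, and their descriptions do not grow with $t$.

Put $u_{-1}=u_0$. Rearranging (4) gives, for all $t\ge0$,
$$z_t=(1-\alpha)u_{t-1}-2\ln d(x_t)+h_t-\omega_t,\qquad\omega_t=(1-\alpha)^K(f_{t-K}-f_0).\tag{5}$$

**Centring.** At the current step, put $\bar a_i=a_i/d_i(x)$, and let $\bar A$ have these rows. Define
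$$g=\sum_ie^{u_i}\bar a_i,\qquad\hat H=\sum_ie^{u_i}\bar a_i\bar a_i^\top,\qquad H=\sum_i\sigma_i\bar a_i\bar a_i^\top .$$
One sweep computes $g$, and Lemma 3 solves systems in $\hat H$. The matrix $H$ appears only in the analysis. The algorithm keeps $g$ close to a moving target $\tilde c\in\mathbb R^n$.

An *epoch* consists of $K$ steps. Each step forms $z_t$ by (4) and calls Track. The point and the offset may change only in the first step of an epoch. In a *centring epoch*, the offset is zero and the point moves by
$$\Delta x=-\tfrac\alpha3\,\hat H^{-1}(g-\tilde c),$$
where the system is solved to relative error $\xi$.

> **Algorithm 2: Sweep-IPM**
>
> Let $\nu=\alpha\beta/(8\sqrt n)$.
>
> 1. Keep $x=x_0$. Reduce the offset from $h_0$ to 0 in $\lceil3\sqrt nL/\mu\rceil$ equal decrements, one per epoch. Then set $\tilde c=g$.
> 2. While $\|\tilde c\|_2>\alpha\beta/(56R)$, multiply $\tilde c$ by $1-\nu$ and run a centring epoch.
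> 3. Set $\tilde c=\theta c$, with $\theta>0$ chosen so that $\|\tilde c\|_2=\alpha\beta/(56R)$. Run a centring epoch.
> 4. While $\theta<4n/\epsilon$, multiply $\theta$ and $\tilde c$ by $1+\nu$ and run a centring epoch.
> 5. Return $x$.

### 4.1 Properties of Sweep-IPM and Proof of Correctness

We condition on the success of Track and of all linear solves. Write $\Delta u_t=u_t-u_{t-1}$. We call the run *stable* at the end of an epoch if:

- the sequence $z$ has been slow so far;
- every increment of $f$ so far has $\ell_\infty$ norm at most 1; and
- the latest increment satisfies $[\Delta u]_\sigma\le\mu$.

The run is stable at time 0. If it is stable, then up to the end of the next epoch we have
$$\|\omega_t\|_\infty\le Te^{-4\lambda}\le\xi/\sqrt n .\tag{6}$$
At a stable time, (3), (5) and (6) give
$$\big\|z+2\ln d(x)-(1-\alpha)\ln\sigma-h\big\|_\infty\le1.\tag{7}$$

First, a short step in the norm of $H$ is safe for every constraint, whether or not it is stored.

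**Lemma 8.** *At a stable time with $h=0$, every $v\in\mathbb R^n$ satisfies*
$$\|\bar Av\|_\infty\le7\|v\|_H,\qquad\|v\|_{H^{-1}}\le7R\|v\|_2 .$$

*Proof.* Let $M=M(z)$. The rows with $\sigma_i\le1/(2m)$ have total leverage at most $1/2$, so their part of $M$ is at most $M/2$ in the semidefinite order. Every other row has $\sigma_i^{-\alpha}\le e$, and hence $e^{z_i}\le e^2\sigma_i/d_i^2$ by (7). Therefore $M\preceq2e^2H$.

Again by (7), $\bar a_i^\top M^{-1}\bar a_i=\sigma_ie^{-z_i}/d_i^2\le e\sigma_i^\alpha\le e$. So $\bar a_i^\top H^{-1}\bar a_i\le2e^3<49$, which is the first claim.

Consequently, $\|v\|_H\le1/7$ implies $x\pm v\in\mathcal K$, and thus $\|v\|_2\le R$. The second claim follows by duality. ∎

**Lemma 9 (One Epoch).** *Suppose the run is stable at the start of an epoch.*

1. *After an epoch of line 1, the run is stable.*
2. *After a centring epoch that starts with $\|g-\tilde c\|_{H^{-1}}\le\beta$, the point is interior, the run is stable, and the new quantities satisfy $\|g'-\tilde c\|_{H'^{-1}}\le(1-\alpha/4)\beta$.*

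*Proof.* Fix $\sigma$, $G$, $\bar A$ and $H$ at their values at the start of the epoch, and write $[\cdot]$ for $[\cdot]_\sigma$. Let $\delta=\bar A\Delta x$, so that the slacks are multiplied by $1-\delta$.

In case 1, $\delta=0$ and $[\Delta h]\le\mu$. In case 2, $\Delta h=0$. Since $\hat H$ is within a factor $e^{\pm\xi}$ of $H$,
$$\big\|\Delta x+\tfrac\alpha3H^{-1}(g-\tilde c)\big\|_H=O(\xi\beta).\tag{8}$$
Then $\|\delta\|_\sigma=\|\Delta x\|_H\le\alpha\beta$, and Lemma 8 gives $[\delta]\le\beta$. In particular, the new point is interior.

*The weights move little.* Number the steps of the epoch $1,\dots,K$. Let $v_j$ and $\Delta u_j$ be the increments of $z$ and $u$ in step $j$. Put
$$\zeta=3\lambda^2\beta,\qquad\Gamma=(1-\alpha)G,\qquad\chi_j=\Delta u_j-Gv_j .$$
Subtract consecutive instances of (5), and use stability, (6) and $-\ln(1-\delta)=\delta+O(\delta^2)$. This gives
$$v_1=2\delta+\kappa_1,\qquad v_{j+1}=\Gamma v_j+\kappa_{j+1},\qquad[\kappa_1]=O(\mu),\qquad[\kappa_{j+1}]\le[\chi_j]+2\xi .$$
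Hence
$$v_j=2\Gamma^{j-1}\delta+\sum_{i\le j}\Gamma^{j-i}\kappa_i .\tag{9}$$
By Lemma 2(2), the operator norm of $\Gamma^j$ for $[\cdot]$ is at most $(j+1)(1-\alpha)^j$. These bounds sum to $\lambda^2$.

We show by induction on $j$ that $\sum_{i\le j}[v_i]\le\zeta$. This holds for $j=1$. If it holds for $j$, then the sequence is slow through step $j$. Theorem 5 and Lemma 2(4) then give $[\chi_i]\le2\zeta[v_i]+2\xi$ for $i\le j$. Therefore
$$\sum_{i\le j}\big([\chi_i]+2\xi\big)\le2\zeta^2+4K\xi=O(\lambda^4\beta^2).\tag{10}$$
By (9), $\sum_{i\le j+1}[v_i]\le\lambda^2(2\beta+O(\mu))\le\zeta$, which completes the induction.

*The run stays stable.* We have shown that the sequence stays slow. An increment of $\tilde F$ has $\ell_\infty$ norm at most $1/10+2\xi$, so an increment of $f$ has norm at most 1. By (9) and (10),
$$[v_K]\le3\beta K(1-\alpha)^{K-1}+O(\lambda^6\beta^2)=O(\lambda^6\beta^2).$$
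Thus $[\Delta u_K]=O(\lambda^6\beta^2)$. The leverage scores have changed by a factor of at most $e^{2\zeta}$, so in the new norm this increment is at most $\mu$. This proves part 1 and the stability claim in part 2.

*The residual contracts.* Let $U=\sum_j\Delta u_j$, so that $[U]=O(\zeta)$. Summing (9) gives
$$[U-B\delta]=O(\lambda^2\mu),\qquad\text{where }B=2G(I-\Gamma)^{-1}.$$
By Lemma 2(1), $B$ is self-adjoint for the $\sigma$-weighted inner product, with eigenvalues in $[0,2\lambda]$.

Let $\Sigma=\mathrm{diag}(\sigma)$, and let $\eta$ be the tracking error at the start of the epoch. We have exactly
$$g'-g=\bar A^\top\Sigma\Big(e^{\eta}\Big(\frac{e^U}{1-\delta}-1\Big)\Big).$$
The vector in the outer brackets is within $O(\zeta^2+\xi\zeta)$ of $U+\delta$ in $\|\cdot\|_\sigma$. Since $H=\bar A^\top\Sigma\bar A$, every $w\in\mathbb R^m$ satisfies
$$\|\bar A^\top\Sigma w\|_{H^{-1}}\le\|w\|_\sigma .\tag{11}$$
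It follows that
$$\|g'-g-\mathcal J\Delta x\|_{H^{-1}}=O(\lambda^2\mu)=O(\lambda^{-11}\beta),\qquad\text{where }\mathcal J=\bar A^\top\Sigma(I+B)\bar A .$$

The matrix $\mathcal J$ is symmetric, and $H\preceq\mathcal J\preceq3\lambda H$. So $I-\frac\alpha3\mathcal JH^{-1}$ contracts $\|\cdot\|_{H^{-1}}$ by a factor $1-\alpha/3$. Together with (8), this gives
$$\|g'-\tilde c\|_{H^{-1}}\le\big(1-\alpha/3+O(\lambda^{-11})\big)\beta .$$
Finally, $H'$ is within a factor $e^{\pm O(\zeta)}$ of $H$, and $\zeta=3\lambda^{-18}$. The claim follows for large $\lambda_0$. ∎

**Lemma 10.** *At a stable time with $h=0$ and $\|g-\tilde c\|_{H^{-1}}\le\beta$, every $x'\in\mathcal K$ satisfies $\tilde c^\top(x'-x)\le4n$. Moreover, $d_i(x_0)/d_i(x)=O(n+R\|\tilde c\|_2)$ for all $i$.*

*Proof.* Let $\delta=\bar A(x'-x)$ and $w=e^u$. Feasibility of $x'$ means that $\delta_i\le1$ for all $i$. By (3), $\sigma/2\le w\le2\sigma$. Lemma 8 gives
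$$\|\delta\|_\sigma^2\le\|\delta\|_\infty\sum_i\sigma_i|\delta_i|\le7\|\delta\|_\sigma\sum_i\sigma_i|\delta_i| ,$$
so $\|\delta\|_\sigma\le14\sum_iw_i|\delta_i|$. Therefore
$$\tilde c^\top(x'-x)\le g^\top(x'-x)+\beta\|\delta\|_\sigma\le\sum_iw_i\big(\delta_i+14\beta|\delta_i|\big)\le4n-\tfrac12\sum_iw_i|\delta_i| .$$
The last step uses $\delta_i+14\beta|\delta_i|\le2-|\delta_i|/2$, which holds for $\delta_i\le1$. This proves the first claim.

For $x'=x_0$, the same inequality gives $\sum_iw_i|\delta_i|\le8n+2R\|\tilde c\|_2$. The second claim follows, since $d_i(x_0)/d_i(x)=1-\delta_i$ and $\|\delta\|_\infty\le98\sum_iw_i|\delta_i|$. ∎

*Proof of Theorem 7.* By Lemma 9(1), line 1 ends at a stable time with $h=0$ and $g=\tilde c$. Lemma 9(2) then applies to every centring epoch, provided each change of target has $H^{-1}$-norm at most $\alpha\beta/4$.

In lines 2 and 4, (11) gives $\|\tilde c\|_{H^{-1}}\le\|e^\eta\|_\sigma+\beta\le2\sqrt n$. So the change has norm at most $2\sqrt n\,\nu=\alpha\beta/4$. In line 3, the change has Euclidean norm at most $\alpha\beta/(28R)$, and Lemma 8 gives the required bound. At termination, Lemma 10 shows that $c^\top(x'-x)\le4n/\theta\le\epsilon$ for all $x'\in\mathcal K$.

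By (1), the first target has Euclidean norm at most $2n/r$. So lines 2–4 take $O((L+\log\lambda)/\nu)$ epochs. Together with line 1, this gives $T=O(\sqrt nL\lambda^{35})$ steps, each with $\tilde O(1)$ sweeps. The memory bound follows from Theorem 5, Lemma 3 and the remark after (4). A union bound gives the success probability.

It remains to construct $y$. Throughout the run, $R\|\tilde c\|_2\le e^{O(L)}$. Lemma 10 and (1) therefore give
$$e^{-O(L)}R\le d_i(x)/\|a_i\|_2\le2R .\tag{12}$$
In particular, $\hat H\preceq e^{O(L)}R^{-2}I$. With $O(L)$ further sweeps, Lemma 3 finds $\psi$ such that
$$\|\psi\|_H\le2\beta,\qquad\|g-\theta c-\hat H\psi\|_2\le1/R .$$
Put
$$y_i=\frac{e^{u_i}(1-\bar a_i^\top\psi)}{\theta\,d_i(x)} .$$
Lemma 8 gives $|\bar a_i^\top\psi|\le1$. Hence $y\ge0$ and $\sum_iy_id_i(x)\le4n/\theta\le\epsilon$. Finally, $A^\top y=(g-\hat H\psi)/\theta$, which is within $\epsilon/R$ of $c$. ∎

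### 4.2 Finite Precision

The memory bound does not rely on long real numbers.

**Proposition 11.** *Suppose the entries of $A$, $b$, $c$ and $x_0$ are rationals of $O(\log m)$ bits, and $R$, $1/r$ and $1/\epsilon$ are at most $\mathrm{poly}(m)$. Then the sweep and memory bounds of Theorem 7 hold with words of $\mathrm{polylog}(m)$ bits. Each multiplier can be evaluated to any inverse-polynomial accuracy.*

We make no running-time claim in this model.

*Proof.* Here $L$ and $\lambda$ are $O(\log m)$. We first bound the quantities involved. Put $z^\circ=z+2\ln d(x)$. By (7), $z^\circ_i\le O(L)$ for all $i$. With (12), this gives $M(z)\preceq e^{O(L)}R^{-2}I$. Therefore
$$\ln\sigma_i-z_i^\circ=\ln\big(\bar a_i^\top M^{-1}\bar a_i\big)\ge-O(L).$$
Substituting into (7) gives $\alpha z_i^\circ\ge-O(L)$. Within an epoch, $z$ changes by at most $\zeta$, so $\|z^\circ\|_\infty=O(\lambda L)$ at all steps.

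Also $\bar A^\top\bar A\succeq R^{-2}I$, because $\|\bar Av\|_2\le1$ implies $x\pm v\in\mathcal K$. Thus all weights, and all eigenvalues of $M(z)$ and $\hat H$, lie between $e^{-O(\lambda L)}$ and $e^{O(\lambda L)}$. The same holds for the arguments of all logarithms in a description.

Apart from seeds, the data kept between steps are points, sketches, the target and a few scalars. Define $\tilde F_t$, $z_t$ and $u_t$ as the exact values of their formulas on the *stored, rounded* data. Then (3)–(5) still hold exactly. The proofs allow an inverse-polynomial additive error in each sketch, each move and each target, measured in the relevant matrix norm.

By the bounds above, these tolerances are met if we store the data, and evaluate the formulas during a sweep, with $\mathrm{polylog}(m)$ bits. Rounding errors need no separate accumulation argument, since they are among the errors that Theorem 5 and Lemma 9 already permit at each step.

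Finally, in Lemma 3 we round the weights of the stored rows and replace conjugate gradients by exact rational linear algebra. Any bit of the solution of a rational linear system can be computed in polylogarithmic work space [Borodin et al., 1982; Borodin et al., 1983]. ∎

## 5 Applications

### 5.1 Stochastic Shortest Paths

*Proof of Theorem 1.* Maximise $\sum_sV(s)$ subject to
$$V(s)\le Q(s,a)\quad\text{for all }(s,a),\qquad V(s)\ge-c_{\min}\quad\text{for all non-goal }s.$$
There are $m+n\le2m$ constraints. Iterating the constraints along an optimal proper policy shows that every feasible $V$ satisfies $V\le V^*$. The function $V^*$ is feasible, so it is the optimum.

At $V=0$, every slack is at least $c_{\min}$, and every row has Euclidean norm at most 2. Hence Assumption 1 holds with $x_0=0$, $r=c_{\min}/2$ and $R=\sqrt nD$. Theorem 7 with accuracy $\epsilon c_{\min}/2$ returns $V$ such that
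$$0\le V^*-\epsilon c_{\min}/2\le V\le V^* .$$

One more sweep finds a greedy policy $\pi$ for $V$, keeping one action per state. Since $V\le V^*$,
$$Q(s,\pi(s))\le V^*(s)\le V(s)+\tfrac\epsilon2C(s,\pi(s)).$$
Equivalently,
$$V(s)\ge(1-\tfrac\epsilon2)\,C(s,\pi(s))+\sum_{s'}P(s'|s,\pi(s))V(s').$$
Iterate this inequality and use $V\ge0$. The expected cost of any finite number of steps of $\pi$ is at most $V(s)/(1-\epsilon/2)\le(1+\epsilon)V^*(s)$. The total expected cost obeys the same bound. Every step costs at least $c_{\min}$, so $\pi$ is proper. ∎

If every state has a give-up action of cost $D$, as under the fixed-penalty transformation, then the required bound on $V^*$ holds automatically. Outside the sampling step of Lemma 3, a sweep only takes $\tilde O(1)$ inner products with an action's row and adds multiples of that row to $\tilde O(1)$ vectors. Each of these operations costs about as much as one $Q$-value.

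### 5.2 Bipartite Matching

**Theorem 12.** *Consider a simple bipartite graph with $n$ vertices and integer edge weights in $[0,W]$, where $W\le\mathrm{poly}(n)$. With high probability, an exact maximum-weight matching can be computed in $\tilde O(\sqrt n)$ passes over the edges, using $\tilde O(n)$ bits.*

*Proof.* Let $W_e$ be the weight of edge $e$, and let $\mathrm{OPT}$ be the maximum weight of a matching. Maximise $-\sum_vx_v$ subject to
$$x_u+x_v\ge W_{uv}\quad\text{for each edge }uv,\qquad0\le x_v\le W+2 .$$
By Egerváry's theorem, the optimum is $-\mathrm{OPT}$. Assumption 1 holds with $x_0=(W+1)\mathbf 1$, $r=1$ and $R=\sqrt n(W+1)$. Apply Theorem 7 and Proposition 11 with $\epsilon=1/10$.

Let $y_e$ be the multipliers of the edge constraints and $y_v$ those of the upper bounds. Put $\rho=A^\top y-c$. At each vertex,
$$\sum_{e\ni v}y_e\le1+y_v+|\rho_v|.$$
Since $\|x\|_2\le2R$, we have $b^\top y=\sum_iy_id_i(x)+(c+\rho)^\top x\le-\mathrm{OPT}+3\epsilon$. This says that
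$$\sum_eW_ey_e\ge\mathrm{OPT}-3\epsilon+(W+2)\sum_vy_v .$$

Make one more pass. Round each $y_e$ down to a non-negative multiple of a fixed inverse polynomial, losing at most $\epsilon$ in total weight. Insert the edge with this value into a forest. If it closes a cycle, that cycle is even. Alternately increase and decrease the values around it, in a direction that does not reduce the weight, until one value reaches zero. Delete that edge. This operation preserves the sum at every vertex.

On the final forest, reduce values until every vertex sum is at most 1. The weight lost is at most $W\sum_v(y_v+|\rho_v|)\le W\sum_vy_v+\epsilon$. So the forest carries a fractional matching of weight at least $\mathrm{OPT}-5\epsilon>\mathrm{OPT}-1$. By integrality, it contains a matching of weight $\mathrm{OPT}$, which dynamic programming on the forest finds. ∎

## 6 Related Work

### 6.1 Ignoring Actions in Planning

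Partial Expansion A\* [Yoshizumi et al., 2000] saves memory in deterministic search by regenerating successors when they are needed. CG-iLAO\* [Schmalz and Trevizan, 2026] brings this idea to SSPs, building on iLAO\* [Hansen and Zilberstein, 2001]. Our question, and our choice of stored actions and repeated $Q$-values as the two costs, come from that work.

The approaches are complementary. CG-iLAO\* uses a heuristic to avoid states and has strong experimental support. Sweep-IPM works on a fixed set of states and gives a worst-case bound. It also uses stored actions differently: they precondition linear systems, while every other action contributes through sums computed during a sweep.

### 6.2 Linear Programming with Limited Memory

The weighted barrier and the $\tilde O(\sqrt n)$ iteration bound are due to Lee and Sidford [2019]. Liu et al. [2023] implemented their method in a stream by recomputing each weight from a short history of $n\times n$ matrices. We also recompute weights from a short history, but ours consists of thin sketches. With $\tilde O(n)$ memory, Liu et al. use the ordinary logarithmic barrier and need $\tilde O(\sqrt m)$ passes.

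Van den Brand et al. [2026] reach $\tilde O(\sqrt n)$ passes and $\tilde O(n^{1.5})$ memory for min-cost flow. Their result allows edge capacities, so ours does not subsume it. Assadi et al. [2022] gave the $n^{3/4+o(1)}$-pass algorithm for unweighted bipartite matching, and also use cycle cancelling to round within a stream. Assadi et al. [2019] adapt Clarkson's method to streams. Their pass bound is linear in $n$, but it does not depend on the conditioning.

### 6.3 Estimating Differences

Lee et al. [2015] estimate changes in leverage scores by random projection, and Jiang et al. [2020] maintain such estimates on several time scales. Their aim is to reduce the running time of cutting plane methods that hold their data explicitly.

Adding estimates over dyadic intervals is the tree mechanism from continual observation in differential privacy [Dwork et al., 2010; Chan et al., 2011]. It also underlies the difference estimators of Woodruff and Zhou [2021]. Track builds on these ideas. What it adds is an $\tilde O(n)$-word description of all $m$ estimates, with a bound on the change of the whole error vector at every step. That bound is what Lemma 9 needs.

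## 7 Conclusion

For an SSP with positive costs and a known bound on its costs-to-go, a near-optimal policy can be found while storing $\tilde O(n)$ actions. The other actions are examined $\tilde O(\sqrt n)$ times, with only logarithmic dependence on the horizon and the accuracy. The same method solves sparse LPs with a known interior ball and a bounded feasible region in nearly linear memory. It also improves the pass complexity of exact bipartite matching in that memory.

## 8 Future Work

We prove no lower bound, and SSPs may admit fewer than $\sqrt n$ sweeps. It also remains open whether $\tilde O(n)$ words suffice when actions have many outcomes. A further direction is to combine Sweep-IPM with variable generation, so that $n$ counts only the states a heuristic search expands. Finally, Theorem 5 does not depend on the barrier we use, so it may also apply to flows with capacities.
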